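# The Size of Regret Circuits: A Factorization Theorem for Regret Decomposition

Claude

*Autonomous unpublished manuscript*

## Abstract

Counterfactual regret minimization and its descendants are regret circuits: they wire small black-box learners into a learner for a large decision set. We determine exactly how many local actions such a decomposition needs. With a polytope and a set $\Phi$ of deviations we associate a matrix that records the cost of each deviation at each best response. We prove that the smallest circuit for $\Phi$-regret whose local losses are linear, or merely odd, in the incoming loss has size equal to the nonnegative rank of this matrix. The wiring is otherwise arbitrary, and no convergence rate is assumed. For external regret, the answer is thus the extension complexity of the polytope. With matrix-valued learners it is the positive semidefinite rank, and with unrestricted local losses it is the ordinary rank.

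The construction extends regret matching to any linear program with $m$ inequalities, with feasible iterates and regret at most $m\sqrt{2T}$. The converse gives unconditional exponential lower bounds for team games, perfect matchings and quadratic deviations. It also shows that small circuits with linear local losses for linear swap regret do not compose under Cartesian products.

## 1 Introduction

*Counterfactual regret minimization (CFR)* (Zinkevich et al., 2007) solves large extensive-form games by placing a simple learner at each decision point. Farina, Kroer and Sandholm (2019) recast CFR as one instance of a calculus of *regret circuits*, with rules for products, convex hulls, affine images and constraints. Circuits have since been found for correlation plans (Farina, Ling, Fang and Sandholm, 2019), trigger deviations (Farina et al., 2022), team games, and linear swap regret on treeplexes (Zhang, Farina and Sandholm, 2023, 2024). The reductions from swap regret to external regret (Stoltz and Lugosi, 2005; Blum and Mansour, 2007) are circuits too.

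These results leave open which learning problems can be decomposed into few local ones. When the known circuits are exponentially large, as for team games, a cleverer wiring might do better. A lower bound against a fixed list of rules would not exclude that.

In this paper we answer the question for every polytope and every polyhedral set of deviations that includes the constant ones. We allow any wiring that keeps its memory inside the local learners. The answer depends on one distinction. A circuit is *penalty-free* if negating the incoming loss negates the local losses. CFR and all the later circuits and swap-regret reductions just cited are penalty-free, because their local losses are linear. The two constraint rules of the original calculus are not. We show that the minimum size of a penalty-free circuit is the nonnegative rank of an explicit matrix, and that the minimum size of an arbitrary circuit is its rank.

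As applications, we obtain a CFR-style guarantee for treeplexes with arbitrary linear constraints, independent of any Slater margin. We also prove exponential lower bounds that hold even if the wiring has unlimited computational power. Several of them persist for approximate circuits with a finite horizon and time-varying wiring.

Our theorem is modeled on the factorization theorem for linear programs of Yannakakis (1991) and its conic versions (Gouveia et al., 2013; Fiorini et al., 2015). The matrix lower bounds we apply come from that literature. Hertrich and Loho (2024) use extension complexity to bound monotone neural networks, whose gates come from a fixed list. In online learning, Dann et al. (2024) characterize when two regret problems are equivalent under fixed linear maps. Collina et al. (2026) bound the number of oracle copies in a class of reductions for multicalibration. We know of no earlier characterization of the size of regret decompositions.

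## 2 Regret Minimization

Let $P\subset\mathbb R^d$ be a polytope with vertex set $A$. Working in its affine hull, we take $P$ to be full-dimensional, with $d\ge1$. Losses come from
$$L=\{\ell\in\mathbb R^d:\langle \ell,x-x'\rangle\le1\ \text{ for all }x,x'\in P\},$$
a centrally symmetric polytope with $0$ in its interior.

A *deviation* is a map $\phi:A\to P$. We fix a finite set $\Phi$ of deviations that contains the constant map $\kappa_a\equiv a$ for every $a\in A$. A polytope of deviations, such as the set of all affine maps $P\to P$, is represented by its vertices.

At time $t$ the learner picks a distribution $\mu^t$ on $A$ and then observes $\ell^t\in L$. Its *$\Phi$-regret* is
$$R^T_\Phi=\max_{\phi\in\Phi}\sum_{t=1}^T\langle\ell^t,D_\phi(\mu^t)\rangle,\qquad D_\phi(\mu)=\mathbb E_{a\sim\mu}[a-\phi(a)].$$
Each summand lies in $[-1,1]$. Constant deviations give *external regret*, affine deviations give *linear swap regret*, and all deviations give *swap regret*. In the first two cases only the mean of $\mu^t$ matters. We write $\delta_a$ for the point mass at $a$.

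### 2.1 The Deviation Matrix

Let $L_a$ be the set of $\ell\in L$ that are minimized over $P$ at $a$. It is a full-dimensional polytope.

**Definition 1.** The *deviation matrix* $S$ of $(P,\Phi)$ has a row for each pair $(\ell,a)$ with $a\in A$ and $\ell\in L_a$, a column for each $\phi\in\Phi$, and entries
$$S[(\ell,a),\phi]=\langle\ell,\phi(a)-a\rangle\in[0,1].$$

A *factorization* is an expression $S[(\ell,a),\phi]=\langle u_{\ell,a},y_\phi\rangle$. The nonnegative rank $\operatorname{rank}_+S$ is the least $m$ for which the factors can be taken in $\mathbb R^m_+$. The rank $\operatorname{rank}_{\rm psd}S$ is the least $m$ for which they can be real positive semidefinite $m\times m$ matrices, under the trace inner product.

Factorizations extend to convex combinations of rows and of columns. So it suffices to factor the finitely many rows in which $\ell$ is a vertex of $L_a$.

### 2.2 Connection to Extended Formulations

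The *extension complexity* $\operatorname{xc}(P)$ is the least number of facets of a polytope that maps affinely onto $P$. For external regret, the rows of $S$ include the slack vectors of the facets of $P$, up to scaling. All other rows are nonnegative combinations of these. Hence $\operatorname{rank}S=d+1$, and $\operatorname{rank}_+S=\operatorname{xc}(P)$ by the theorem of Yannakakis (1991).

## 3 Regret Circuits

We call the local learners *leaves*. Leaf $i$ minimizes external regret on a set $\mathcal X_i$ of one of two kinds:

- the simplex $\Delta^{m_i}$;
- the *spectraplex* of positive semidefinite $m_i\times m_i$ matrices with trace one.

Let $\mathbf 1$ denote the all-ones vector or the identity matrix. Let $K$ be the product of the cones generated by the $\mathcal X_i$. This cone is self-dual. We write $\sigma=(\sigma_1,\dots,\sigma_k)$ for a profile of leaf decisions. Unmarked norms are Euclidean.

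**Definition 2.** A *regret circuit* consists of leaves, a map $\sigma\mapsto\mu(\sigma)$, and a bounded map $(\sigma,\ell)\mapsto\psi(\sigma,\ell)=(\psi_1,\dots,\psi_k)$. At time $t$ the leaves output $\sigma^t$, the circuit plays $\mu(\sigma^t)$, and leaf $i$ receives the loss vector $\psi_i(\sigma^t,\ell^t)$.

- The *size* of the circuit is $m=\sum_i m_i$.
- It is *sound* if $\limsup_T R_\Phi^T/T\le0$ for all loss sequences and all choices of Hannan-consistent leaf algorithms.
- It is *penalty-free* if $\psi(\sigma,-\ell)=-\psi(\sigma,\ell)$.

The two maps need not be continuous or computable. They may contain nested circuits, feedback and fixed-point computations. They have no memory, since wiring with memory could ignore the leaves and learn by itself.

**Theorem 1.** *Let $S$ be the deviation matrix of $(P,\Phi)$. The minimum size of a sound circuit is exactly*

1. *$\operatorname{rank}_+S$, among penalty-free circuits with simplex leaves;*
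2. *$\operatorname{rank}_{\rm psd}S$, among penalty-free circuits with simplex and spectraplex leaves;*
3. *$\operatorname{rank}S$, among all circuits with simplex leaves.*

*Each minimum is attained with a single leaf. The first two are attained with local losses that are linear in $\ell$.*

Section 4 proves the upper bounds and Section 5 the lower bounds. Both compare the instantaneous global and local regrets
$$g_\phi(\sigma,\ell)=\langle\ell,D_\phi(\mu(\sigma))\rangle,\qquad r_i(\sigma,\ell)=\langle\psi_i,\sigma_i\rangle\mathbf 1-\psi_i .$$
Write $r=(r_1,\dots,r_k)$. A *run* is any sequence of pairs $(\sigma^t,\ell^t)$. On a run, leaf $i$ has regret $R_i^T=\max_{z\in\mathcal X_i}\langle\sum_t r_i^t,z\rangle$. We use three elementary facts.

First, $\langle r_i,\sigma_i\rangle=0$. Every $y\in K$ has a profile $\sigma$ *aligned* with it, meaning that each $y_i$ is a nonnegative multiple of $\sigma_i$. For such a profile,
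$$\langle r(\sigma,\ell),y\rangle=0\quad\text{for all }\ell.\tag{1}$$

Second, suppose that vectors $y_\phi\in K$ satisfy
$$g_\phi(\sigma,\ell)\le\langle r(\sigma,\ell),y_\phi\rangle\quad\text{for all }\sigma,\ell,\phi.\tag{2}$$
Summing over time shows that every run satisfies
$$R_\Phi^T\le\Lambda\max\{0,R_1^T,\dots,R_k^T\}\tag{3}$$
with $\Lambda=\max_\phi\langle\mathbf 1,y_\phi\rangle$. In particular, the circuit is sound.

Third, *regret matching* (Hart and Mas-Colell, 2000) on a simplex leaf guarantees $R_i^T\le(\sum_t\|r_i^t\|^2)^{1/2}$.

## 4 Circuit Construction from Factorizations

### 4.1 Fixed Points

Gordon et al. (2008) minimize $\Phi$-regret by learning a deviation and playing its fixed point. A factorization of $S$ describes a possibly larger cone, whose elements need not come from maps into $P$. We first show that they still have fixed points in expectation.

Take any real factorization of $S$, and let $W$ be the span of the $y_\phi$. For $w=\sum_\phi c_\phi y_\phi$, put $D_w=\sum_\phi c_\phi D_\phi$. Then
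$$\langle\ell,D_w(\delta_a)\rangle=-\langle u_{\ell,a},w\rangle\qquad(\ell\in L_a).$$
Since $L_a$ spans $\mathbb R^d$, the map $D_w$ depends only on $w$, and it does so linearly.

Suppose $\langle u_{\ell,a},w\rangle\ge0$ for every row. Every $\ell\in L$ belongs to some $L_a$, so the minimax theorem gives
$$\min_\mu\max_{\ell\in L}\langle\ell,D_w(\mu)\rangle=\max_{\ell\in L}\min_{a\in A}\langle\ell,D_w(\delta_a)\rangle\le0 .$$
As $L$ is a neighborhood of $0$, the minimizing $\mu$ has $D_w(\mu)=0$. Formally:

**Lemma 1.** *If $w\in W$ has nonnegative inner product with every row factor, then $D_w(\mu)=0$ for some distribution $\mu$.*

This use of best responses follows response-based approachability (Bernstein and Shimkin, 2015; Anagnostides et al., 2026). Deviations that leave $P$ appear in Dann et al. (2024) and Daskalakis et al. (2025). Expected fixed points are due to Zhang, Anagnostides, Farina and Sandholm (2024).

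### 4.2 Intersection with a Subspace

Next we confine a single leaf $\mathcal X$, with cone $K$, to a subspace $W$ containing $\mathbf 1$, without penalizing it. Let $\Pi$ be the orthogonal projector onto $W$. Given $\sigma\in\mathcal X$, choose $z\in\mathcal X$ maximizing $\langle z,\sigma-\Pi\sigma\rangle$, and define the linear map
$$B_\sigma v=\Pi v+\langle z,v-\Pi v\rangle\,\mathbf 1 .$$
It takes values in $W$ and fixes every point of $W$.

Put $\nu=\sigma-\Pi\sigma$. The number $\langle z,\nu\rangle$ is the largest entry, or eigenvalue, of $\nu$. Therefore $B_\sigma\sigma-\sigma=\langle z,\nu\rangle\mathbf 1-\nu$ lies in $K$. For $h\in W$ the adjoint is
$$B_\sigma^*h=h+\langle h,\mathbf 1\rangle(z-\Pi z).$$
Its two terms are orthogonal, and $\|z\|\le1$. We have shown the following.

**Lemma 2.** *The point $w=B_\sigma\sigma$ is a nonzero element of $W\cap K$. Suppose $h\in W$ satisfies $\langle h,w\rangle=0$, and the leaf receives $\psi=-B_\sigma^*h$. Then $\langle\psi,\sigma\rangle=0$, so $r=B_\sigma^*h$, and*
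$$\langle r,y\rangle=\langle h,y\rangle\ \text{ for all }y\in W,\qquad\|r\|^2\le\|h\|^2+\langle h,\mathbf 1\rangle^2 .$$

We call this the *slice gate*. Restoring feasibility by moving toward an interior point is an established idea (Renegar, 2016; Mhammedi, 2022). What matters here is that the local loss is linear in $h$ and that regret is transferred with equality.

### 4.3 Penalty-Free Circuits

Take a nonnegative or semidefinite factorization of minimum size $m$. View nonnegative vectors as diagonal matrices, and put $Y=\sum_\phi y_\phi$. The range of $Y$ contains that of each $y_\phi$. Hence the substitution
$$y_\phi\mapsto Y^{-1/2}y_\phi Y^{-1/2},\qquad u\mapsto Y^{1/2}uY^{1/2},\tag{4}$$
with the inverse taken on the range of $Y$, preserves all inner products. By minimality $Y$ is invertible, since otherwise we could compress all factors to its range. So after (4) we have $\mathbf 1\in W$.

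The circuit has one leaf of size $m$ and acts as follows:

1. Read $\sigma$ and form $w=B_\sigma\sigma\in W\cap K$.
2. Play a distribution $\mu$ with $D_w(\mu)=0$, which exists by Lemma 1.
3. On observing $\ell$, let $h\in W$ represent the functional $v\mapsto\langle\ell,D_v(\mu)\rangle$ on $W$. Send $-B_\sigma^*h$ to the leaf.

The local loss is bounded and linear in $\ell$. Since $\langle h,w\rangle=0$, Lemma 2 gives $\langle r,y_\phi\rangle=\langle h,y_\phi\rangle=g_\phi$. Thus (2) holds, which proves the upper bounds in parts 1 and 2 of Theorem 1.

**Removing condition numbers.** The constants in this circuit depend on the factorization. For simplex leaves, tripling the size removes that dependence.

Let $Q\subset\mathbb R^p_+$ be a polytope, and delete the coordinates that vanish on it. Let $\bar y$ maximize $\sum_j\log y_j$ over $Q$. First-order optimality gives $\sum_jy_j/\bar y_j\le p$ on $Q$. To *center* $Q$ is to divide coordinate $j$ by $\bar y_j$. Afterwards $\mathbf 1\in Q$, and $\langle\mathbf 1,y\rangle\le p$ on $Q$.

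The functions $\phi\mapsto\langle\ell,D_\phi(\mu)\rangle$ form a compact set that spans the row space of $S$, of dimension $\rho\le m$. Choose among them a basis $f_1,\dots,f_\rho$ of maximum volume, that is, a barycentric spanner (Awerbuch and Kleinberg, 2008). By Cramer's rule, every function in the set has coefficients in $[-1,1]$ in this basis.

Append the $2\rho$ nonnegative coordinates $1\pm f_j(\phi)$ to $y_\phi$, and append zeros to the row factors. Center the convex hull of the $y_\phi$, rescaling the row factors inversely. Now $f_j=\frac12(1+f_j)-\frac12(1-f_j)$ is represented by a vector of norm at most one, and these $\rho$ vectors have disjoint supports. Hence $\|h\|^2\le\rho$. Also $|\langle h,\mathbf 1\rangle|\le1$, because $\mathbf 1$ is in the convex hull of the $y_\phi$. Lemma 2 and (3) give:

**Proposition 1.** *If $\operatorname{rank}_+S=m$, there is a penalty-free circuit of size at most $3m$ that guarantees $R^T_\Phi\le3m\sqrt{(m+1)T}$ with regret matching at its leaf.*

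### 4.4 Circuits with a Penalty

For part 3 we use a conic version of the projection rule of Farina, Kroer and Sandholm (2019); see also Cutkosky and Orabona (2018).

Choose $\rho=\operatorname{rank}S$ linearly independent rows, and let $y_\phi\in\mathbb R^\rho_+$ list the entries of column $\phi$ in those rows. This gives a real factorization with $W=\mathbb R^\rho$.

Given $\sigma\in\Delta^\rho$, let $w$ be its Euclidean projection onto the cone generated by the $y_\phi$, and put $\nu=\sigma-w$. Then $\langle\nu,w\rangle=0$ and $\langle\nu,y_\phi\rangle\le0$. Lemma 1 applies to $w$ because $S\ge0$. Choose $\mu$ and $h$ as in Section 4.3, and send
$$\psi=-h+\alpha\nu,\qquad\alpha=\max\{0,\langle h,\nu\rangle\}/\|\nu\|^2,$$
with $\alpha=0$ if $\nu=0$. Then $\|\psi\|\le\|h\|$, and $\langle\psi,\sigma\rangle=\alpha\|\nu\|^2-\langle h,\nu\rangle\ge0$. Consequently
$$\langle r,y_\phi\rangle\ge-\langle\psi,y_\phi\rangle\ge\langle h,y_\phi\rangle=g_\phi .$$
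This is (2), and it proves the upper bound in part 3.

## 5 Extracting Factorizations from Circuits

### 5.1 Soundness Forces a Certificate

Soundness is an asymptotic statement about algorithms. We show that it forces the pointwise inequality (2), up to an arbitrarily small error.

Fix a sound circuit, a deviation $\phi$, and $\eta>0$. Let $C_\phi$ be the closed convex hull of the points $v(\sigma,\ell)=(r(\sigma,\ell),g_\phi(\sigma,\ell))$. It is compact. We claim that it is disjoint from $H=(-K)\times[\eta,\infty)$.

Suppose $\bar v\in C_\phi\cap H$. Build a run greedily. Given $e^{t-1}=\sum_{s<t}(v^s-\bar v)$, choose $v^t=v(\sigma^t,\ell^t)$ with $\langle e^{t-1},v^t-\bar v\rangle\le1$. This is possible because $\bar v\in C_\phi$. Then $\|e^t\|^2\le\|e^{t-1}\|^2+O(1)$, so
$$\sum_{t\le T}v^t=T\bar v+O(\sqrt T).$$
On this run every leaf has regret at most $O(\sqrt T)$, while $R_\Phi^T\ge\eta T-O(\sqrt T)$.

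The run is produced by legitimate leaves. Let leaf $i$ output $\sigma_i^t$ as long as its observed losses agree with the run, and switch to online gradient descent after the first disagreement. This algorithm has regret at most $O(\sqrt T)$ on every bounded loss sequence. Soundness is contradicted, which proves the claim.

Now separate $C_\phi$ strictly from $H$. There is a functional $(r,g)\mapsto\alpha g-\langle r,y\rangle$ whose maximum on $C_\phi$ is less than its infimum on $H$. That infimum is finite, so $\alpha\ge0$, $y\in K$, and the infimum equals $\alpha\eta$. If $\alpha=0$, then $\langle r(\sigma,\ell),y\rangle>0$ for all $\sigma$ and $\ell$, contrary to (1). Dividing by $\alpha$ gives:

**Lemma 3.** *For every sound circuit and every $\eta>0$, there are $y_\phi\in K$ with*
$$g_\phi(\sigma,\ell)\le\langle r(\sigma,\ell),y_\phi\rangle+\eta\quad\text{for all }\sigma,\ell,\phi.\tag{5}$$

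### 5.2 Penalty-Free Circuits

If the circuit is penalty-free, both $r$ and $g_\phi$ are odd in $\ell$. Applying (5) to $\ell$ and to $-\ell$ gives
$$|g_\phi(\sigma,\ell)-\langle r(\sigma,\ell),y_\phi\rangle|\le\eta.\tag{6}$$
The $y_\phi$ will be the column factors. We obtain the row factors by running the circuit.

Take a row $(\ell,a)$ with $\ell$ in the interior of $L_a$, so that $a$ is its unique minimizer. Put online gradient descent at every leaf and feed the circuit $\ell$ forever. Soundness against $\kappa_a$ forces the average of the $\mu^t$ to converge to $\delta_a$. So the average of $g_\phi$ converges to $-S[(\ell,a),\phi]$ for every $\phi$.

Along a subsequence, the average of $r$ converges to some vector $-u_{\ell,a}$. The leaves have sublinear regret, so $u_{\ell,a}\in K$. Averaging (6) yields
$$|S[(\ell,a),\phi]-\langle u_{\ell,a},y_\phi\rangle|\le\eta\quad\text{for all }\phi .$$
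The interior of $L_a$ is dense in $L_a$, so every row has a factor with error at most $2\eta$.

It remains to let $\eta\to0$. View the factors as block-diagonal $m\times m$ matrices, which are diagonal when all leaves are simplices, and apply (4). Afterwards $y_\phi\preceq I$, and each row factor has trace at most $|\Phi|(1+2\eta)$. Only finitely many rows are needed, so a subsequence converges to an exact factorization of size $m$. This proves the lower bounds in parts 1 and 2.

### 5.3 Arbitrary Circuits

Suppose a sound circuit with simplex leaves has size $m<\rho=\operatorname{rank}S$. Choose a set $J\subseteq\Phi$ of $\rho$ linearly independent columns. For $c\in\mathbb R^\Phi$, write $D[c]=\sum_\phi c_\phi D_\phi$.

For each $\eta$, the vectors $(y_\phi)_{\phi\in J}$ of Lemma 3 are linearly dependent. Choose $\xi$ supported on $J$ with $\|\xi\|_1=1$ and $\sum_\phi\xi_\phi y_\phi=0$. Pass to a sequence $\eta\to0$ along which $\xi\to\xi^*\ne0$.

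Fix a vertex $a$, and put
$$c=e_{\kappa_a}+\sqrt\eta\,\mathbf 1_J,\qquad c'=c+\sqrt\eta\,\xi .$$
Both vectors are nonnegative, and $\sum_\phi c_\phi y_\phi=\sum_\phi c'_\phi y_\phi$. Choose $\sigma$ aligned with this common vector, and let $\mu=\mu(\sigma)$.

Sum (5) with weights $c$ and use (1). This gives $\langle\ell,D[c](\mu)\rangle\le O(\eta)$ for all $\ell\in L$, so $D[c](\mu)=O(\eta)$. The same holds for $c'$. Therefore
$$D_{\kappa_a}(\mu)=O(\sqrt\eta),\qquad D[\xi](\mu)=O(\sqrt\eta).$$
The first estimate says that the mean of $\mu$ tends to the vertex $a$, so $\mu\to\delta_a$. The second then gives $D[\xi^*](\delta_a)=0$.

This holds for every $a$, so $S\xi^*=0$, contrary to the choice of $J$. The proof of Theorem 1 is complete. ∎

### 5.4 Comparison of the Two Classes

We can say precisely what a circuit must do to be smaller than the nonnegative rank. Call a circuit *rate-preserving* if (3) holds on every finite run for some constant $\Lambda$.

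For such a circuit, let $K_\Lambda=\{y\in K:\langle\mathbf 1,y\rangle\le\Lambda\}$. Averages of finite runs are dense in $C_\phi$. So (3) implies $g\le\max_{y\in K_\Lambda}\langle r,y\rangle$ for all $(r,g)\in C_\phi$. The minimax theorem then provides $y_\phi\in K_\Lambda$ satisfying (2) exactly. Replace $\ell$ by $s\ell$ in (2), divide by $s$, and let $s\downarrow0$. We obtain:

**Proposition 2.** *Suppose a rate-preserving circuit has $\psi(\sigma,0)=0$, and $\psi(\sigma,\cdot)$ is differentiable at $0$ with derivative bounded over $\sigma$. Replacing $\psi$ by this derivative gives a sound penalty-free circuit of the same size.*

So a rate-preserving simplex circuit of size less than $\operatorname{rank}_+S$ must either signal its leaves when the loss is zero, or fail to be smooth there. The Lagrangian rule of the original calculus does the first, and its projection rule does the second.

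### 5.5 Finite Horizons and Time-Varying Wiring

The lower bound does not depend on asymptotics. Fix a horizon $T$ and simplex leaves of total size $m$. Allow a different penalty-free wiring $(\mu^t,\psi^t)$ in each round. This covers discounting, and also restarts at fixed times if each restart counts as a new leaf.

Let $b_{i,t}$ bound the difference between any two entries of $\psi_i^t$, with some $b_{i,t}>0$ for each $i$. Put
$$\beta_i=\Big(2\ln(2m)\sum_tb_{i,t}^2\Big)^{1/2}.$$
The Hedge algorithm guarantees $R_i^T\le\beta_i$. Call the circuit *$(\varepsilon,T)$-sound* if $R_\Phi^T\le\varepsilon T$ on every run with $R^T_i\le2\beta_i$ for all $i$. Assume this property. Let $\beta\in\mathbb R^m$ have entry $\beta_i$ on the coordinates of leaf $i$, and put $\varepsilon'=\varepsilon+2/\sqrt T$.

Fix $\phi$. Let $C$ be the Minkowski sum, over $t\le T$, of the convex hulls of the sets $\{(r^t(\sigma,\ell),g_\phi^t(\sigma,\ell))\}$. It is convex and symmetric about $0$.

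Each $(r,g)\in C$ is the expected total of a random run with independent rounds. By Hoeffding's inequality, a given coordinate of the total of $r^t$ exceeds its mean by more than $\beta_i$ with probability at most $1/(2m)$. The total of $g_\phi^t$ falls more than $2\sqrt T$ below its mean with probability at most $e^{-2}$. Some run avoids all these events. Hence, on $C$, the inequality $r\le\beta$ implies $g\le\varepsilon'T$.

The point $0\in C$ satisfies $r<\beta$ strictly. Lagrangian duality therefore gives $y_\phi\ge0$ with
$$g+\langle\beta-r,y_\phi\rangle\le\varepsilon'T\quad\text{for all }(r,g)\in C.\tag{7}$$

Say that a row $(\ell,a)$ has *gap* $\gamma$ if $\langle\ell,a'-a\rangle\ge\gamma$ for every other vertex $a'$. Run the circuit with Hedge leaves and constant loss $\ell$. Let $(r,g_\phi)$ be the totals, and set $u=(\beta-r)/T\ge0$. Applying (7) to $\pm(r,g_\phi)$, and using $\langle\beta,y_\phi\rangle\ge0$, gives
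$$|g_\phi/T+\langle u,y_\phi\rangle|\le\varepsilon'.$$
The regret bound against $\kappa_a$ shows that the average play has mass at most $\varepsilon/\gamma$ outside $a$. So $g_\phi/T$ is within $2\varepsilon/\gamma$ of $-S[(\ell,a),\phi]$. Formally:

**Proposition 3.** *Suppose an $(\varepsilon,T)$-sound penalty-free circuit has size $m$. Then the rows of $S$ with gap $\gamma$ are entrywise within $\varepsilon+2/\sqrt T+2\varepsilon/\gamma$ of a matrix of nonnegative rank at most $m$.*

## 6 Application: Regret Matching under Linear Constraints

For external regret the construction needs no fixed-point computation. Let $P$ be an affine image of a polytope $Q=\{y\in\mathbb R^m_+:Fy=f\}$. Every polytope with $m$ facets takes this form in its slack variables.

Center $Q$ as in Section 4.3. Boundedness implies $f\ne0$. Let $W=\{v:Fv\in\mathbb Rf\}$, and define $\tau(v)$ on $W$ by $Fv=\tau(v)f$. The map from $Q$ onto $P$ extends to a linear map $x(\cdot)$ on $W$.

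Every nonzero $w\in W\cap K$ has $\tau(w)>0$, since otherwise $w-\tau(w)\mathbf 1$ would be a recession direction of $Q$. So, with $w=B_\sigma\sigma$, we can play
$$x^t=x(w)/\tau(w)\in P.$$
Let $h\in W$ represent $v\mapsto\langle\ell,\tau(v)x^t-x(v)\rangle$, and use the slice gate. Then $\langle h,w\rangle=0$, and Lemma 2 gives $\langle r,y\rangle=\langle\ell,x^t-x(y)\rangle$ for every $y\in Q$.

On $W\cap K$ we have $|\langle h,v\rangle|\le\tau(v)$. If $v\in W$ has $\|v\|\le1$, then $\mathbf 1\pm v\in W\cap K$, so
$$2|\langle h,v\rangle|\le\tau(\mathbf 1+v)+\tau(\mathbf 1-v)=2 .$$
Thus $\|h\|\le1$ and $|\langle h,\mathbf 1\rangle|\le1$, which gives $\|r\|^2\le2$. Since $\langle\mathbf 1,y\rangle\le m$ on $Q$, we conclude:

**Theorem 2.** *Let $P$ be an affine image of a polytope with $m$ facets. One copy of regret matching on at most $m$ actions, behind a slice gate, plays points of $P$ and has external regret at most $m\sqrt{2T}$ for all $T$.*

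There are no step sizes. Centering is done once, and using a feasible point within a factor two of $\bar y$ in each coordinate at most doubles the bound. Each iteration applies the fixed matrix $\Pi$ three times.

**Strategy constraints.** Consider a treeplex with $N$ sequences and $q$ further linear inequalities, so that $m\le N+q$. Let $\Pi_0$ be the projector onto the subspace defined by the rescaled flow equations. It solves a least-squares problem on a tree, which takes one upward and one downward pass. We have $\Pi=\Pi_0-UU^\top$, where $U$ is precomputed and has at most $q$ columns. An iteration therefore takes $O((q+1)m)$ arithmetic operations.

By comparison, Constrained CFR (Davis et al., 2019) is only approximately feasible and needs a bound on its multipliers. The projection rule of the original calculus is exactly feasible, but projects onto the constrained polytope in each round.

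**The slice gate is needed.** CFR on trees and on directed acyclic graphs, and the scaled-extension circuits of Farina, Ling, Fang and Sandholm (2019), handle affine images of *chains*
$$\{(z_1,\dots,z_k):\ z_j\in\mathbb R_+^{m_j},\ \langle\mathbf 1,z_j\rangle=p_j(z_1,\dots,z_{j-1})\},$$
where each $p_j$ is affine and nonnegative on the preceding chain. By Farkas' lemma we may write $p_j=\omega_j+\sum_{i<j,\,b}\alpha_{j,ib}z_{ib}$ with nonnegative coefficients. Backward induction shows that the maximum of $\langle c,z\rangle$ is $\sum_j\omega_jV_j$, where
$$V_i=\max_b\Big(c_{ib}+\sum_{j>i}\alpha_{j,ib}V_j\Big).$$
So the support function of the image is computed by a network of $O(\sum_jm_j)$ binary maximum gates whose only negative weights are on the inputs.

Hertrich and Stargalla (2026, Corollary 1.3) prove that such a network needs $2^{\Omega(n)}$ gates for the polytope of $n\times n$ doubly stochastic matrices. That polytope is a product of $n$ simplices with $n$ added constraints. Chains for it therefore have exponential size, while Theorem 2 gives size $n^2$.

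## 7 Application: Limits of Regret Decomposition

**Swap regret.** On $\Delta^n$, the $n(n-1)$ functions $\phi\mapsto\phi(e_i)_j$ with $i\ne j$ are linearly independent rows of $S$. Every other row is a nonnegative combination of them. So every sound simplex circuit for swap regret, with or without penalties, has size at least $n(n-1)$. The reduction of Stoltz and Lugosi (2005) has exactly this size.

**Perfect matchings.** The perfect matching polytope of the complete graph on $n$ nodes, $n$ even, has extension complexity $2^{\Omega(n)}$ (Rothvoss, 2017). Penalty-free simplex circuits for it need that size, although size $O(n^2)$ suffices with a penalty.

We now turn to three problems from games. All three contain the matrix
$$G[M,s]=s^\top Ms ,$$
where $s\in\{\pm1\}^n$, and $M$ ranges over matrices with $\sum_{ij}|M_{ij}|\le1$ and $\min_ss^\top Ms=0$.

Up to row scaling, $G$ contains the slack matrix of the cut polytope $\operatorname{co}\{ss^\top\}$, because constants can be absorbed in the diagonal of $M$. That polytope is affinely isomorphic to the correlation polytope on $n-1$ variables. Hence $\operatorname{rank}_+G\ge1.5^{n-1}$ (Kaibel and Weltge, 2015), and $\operatorname{rank}_{\rm psd}G\ge2^{\Omega(n^{2/13})}$ (Lee et al., 2015).

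We will also use
$$F_M(s,s')=s^\top Ms'+n-\langle s,s'\rangle .$$
This equals $s^\top Ms$ when $s=s'$, and lies in $[1,2n+1]$ otherwise.

**(a) Team games.** Two teammates privately observe $i\in[n]$ and $j\in[n]$, and each announces a sign. Their strategy polytope has vertices $x(s,s')$ with coordinates $x_{ijbb'}=\mathbb 1[s_i=b,\ s'_j=b']$. Consider external regret. The function $F_M/(2n+1)$ is affine in $x$, takes values in $[0,1]$, and has minimum zero. Its row of $S$ has entry $G[M,s]/(2n+1)$ in the column of $x(s,s)$.

**(b) Linear swap regret on a product.** Let $P=B_\infty^n\times B_1^n$ be the product of the cube and the cross-polytope. Anagnostides et al. (2026) use this set for a lower bound on regret.

Put $M'=(M-I)/n$. For all sign vectors, $s'^\top M's=F_M(s',s)/n-1\ge-1$, so $\|M's\|_1\le1$. Thus $\phi_M(x,z)=(x,M'x)$ maps $P$ into $P$. In the row $\ell=(0,s/2)$, $a=(s,-s_1e_1)$, its entry is
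$$\tfrac12(s^\top M's+1)=G[M,s]/(2n).$$

**(c) Quadratic deviations.** Let $P=[-1,1]^{n+1}$, and let $\Phi$ consist of all maps $A\to P$ whose coordinates have degree at most two. In the row $\ell=e_{n+1}/2$, $a=(s,-1)$, the deviation $\phi_M(s,s_{n+1})=(s,\,s^\top Ms-1)$ has entry $G[M,s]/2$.

In each case $S$ contains a multiple of $G$ or its transpose, so Theorem 1 transfers both rank bounds.

**Finite horizons.** For nonempty $I\subseteq[n-1]$, let $M_I$ be the matrix of the quadratic form
$$n^{-2}\Big(s_n-\tfrac12\sum_{i\in I}(s_n-s_i)\Big)^2 .$$
It indexes a row of $G$. If $s$ is negative exactly on $I'\subseteq[n-1]$, then $n^2G[M_I,s]=(1-|I\cap I'|)^2$.

In all three problems the vertices are integer vectors with a common norm, which is at most $n$ for $n\ge2$. So $-a/(2n^2)$ lies in $L_a$ and has gap $1/(2n^2)$. Mixing it into the loss of a row with weight $n^{-4}$ creates gap $n^{-6}/2$ and changes each entry by at most $n^{-4}$.

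Suppose $\varepsilon\le n^{-10}$ and $T\ge n^8$. The error in Proposition 3 is then $O(n^{-4})$. After rescaling, we get a matrix $Z$ of nonnegative rank at most $m$ with
$$Z[I,I']=(1-|I\cap I'|)^2\pm O(1/n).$$

Razborov (1992) gives distributions $\nu_0$ and $\nu_1$ on pairs of nonempty sets with intersection sizes $0$ and $1$, and constants $\alpha,c>0$, such that for large $n$ every combinatorial rectangle $\mathcal R$ satisfies
$$\nu_1(\mathcal R)\ge\alpha\,\nu_0(\mathcal R)-2^{-cn}.$$
Each of the $m$ nonnegative rank-one terms of $Z$ has entries at most $n^2$. Thresholding its two factors at independent uniform levels writes it as $n^2$ times an average of rectangles. Summing over the terms gives
$$O(1/n)\ge\mathbb E_{\nu_1}Z\ge\alpha\,\mathbb E_{\nu_0}Z-mn^22^{-cn}\ge\alpha-O(1/n)-mn^22^{-cn}.$$
Hence $m\ge2^{\Omega(n)}$. Formally:

**Theorem 3.** *For each of the problems (a), (b) and (c):*

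- *every sound penalty-free circuit with simplex leaves has size at least $1.5^{n-1}$;*
- *if spectraplex leaves are allowed, the size is at least $2^{\Omega(n^{2/13})}$;*
- *every $(\varepsilon,T)$-sound penalty-free circuit with $\varepsilon\le n^{-10}$ and $T\ge n^8$ has size at least $2^{\Omega(n)}$.*

**Failure of composition.** Each factor in (b) is easy on its own. Suppose $P$ has facet slacks $\lambda_1,\dots,\lambda_p$. Every nonnegative affine function on $P$ is a nonnegative combination of them. Apply this first to $x\mapsto\langle\ell,x-a\rangle$, and then to each $\lambda_i\circ\phi$. For affine $\phi$ we get
$$S[(\ell,a),\phi]=\sum_{i,j}\theta_i(\ell,a)\,\lambda_j(a)\,c_{ij}(\phi)$$
with nonnegative coefficients. So $\operatorname{rank}_+S\le p^2$.

If instead $P$ has $p$ vertices, write each $\phi(a)$ as a convex combination of vertices. The $p^2$ weights are column factors, so again $\operatorname{rank}_+S\le p^2$.

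The cube has $2n$ facets and the cross-polytope has $2n$ vertices. Moreover, their product is a linear image of $B_\infty^n\times\Delta^{2n}$, which has $4n$ facets.

**Corollary 1.** *For linear swap regret, one Cartesian product, or one affine image, can raise the minimum size of a penalty-free simplex circuit from $O(n^2)$ to at least $1.5^{n-1}$.*

For external regret, both operations cost nothing beyond the sizes of the given circuits.

## 8 Conclusion and Future Research

We showed that the minimum size of a regret decomposition is a rank of the deviation matrix. For external regret, penalty-free decompositions have exactly the expressive power of linear programs. One simplex, one slice gate and one affine map always give a smallest such circuit.

These lower bounds concern circuit size rather than running time. Perfect matchings and linear swap regret admit polynomial-time learners. Our results show that algorithms such as those of Daskalakis et al. (2025) and Anagnostides et al. (2026) cannot in general be replaced by small CFR-style circuits.

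Two questions remain. One is the best tradeoff between the size of a circuit and the factor by which it multiplies local regret. The other concerns leaves on Euclidean balls, where we expect second-order cone factorizations to give the answer.
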